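# Optimally Stable Pairwise Coupling for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Lin and Weng (2004) compared pairwise coupling methods by how well they tolerate noise under different class distributions. We ask whether one method can be as stable as possible for every distribution and every number $k$ of classes. We show that weighting each pair by the product of its estimated probabilities gives such a method. The $l$th singular value of its Jacobian is at most $4/(l+1)$, and no method that is exact on error-free input can improve any of these bounds. Under independent noise, its decisions are within a factor $O(\sqrt{\log k})$ of a local lower bound at every distribution, and this factor is necessary. Five standard methods, including the one in LIBSVM, lose a factor of order at least $\sqrt k$.

**Keywords:** pairwise coupling, probability estimates, stability, Bradley–Terry model

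## 1. Introduction

Pairwise coupling turns estimates $r_{ij}$ of $\mu_{ij}=p_i/(p_i+p_j)$ into an estimate of the class probabilities $p_1,\dots,p_k$. Wu et al. (2004) tested five coupling methods by adding independent noise to the $\mu_{ij}$. Voting performed poorly when all classes were competitive, and the method of Hastie and Tibshirani (1998) performed poorly when only two were. The two approaches proposed by Wu et al. did well in both cases, and were therefore called stable.

These cases make opposite demands. In the first, a method must average many comparisons. In the second, it must ignore nearly all of them. Can one method make the right compromise for every $p$ and every $k$, without knowing $p$ or the noise level?

We show that it can. The method is the Hastie–Tibshirani fit with self-consistent weights $p_ip_j$. We prove three things about it.

- Its worst-case sensitivity is exactly optimal, for all singular values at once (Theorem 2).
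- Its error under noise is governed by the effective number of competing classes, with no condition on $p_{\max}/p_{\min}$ (Theorems 3 and 4).
- The second approach of Wu et al., used in LIBSVM, agrees with it to first order. As the noise vanishes, both resolve a tie for first place with a standard deviation at most $5/4$ times the Cramér–Rao bound (Theorem 5). However, none of the five existing methods is stable uniformly in $p$ and the noise level (Theorem 6).

Section 2 reviews earlier work and Section 3 defines the method. Sections 4 and 5 treat deterministic and random errors. Section 6 compares the methods, and Section 7 discusses limitations. The longer proofs are in the appendices.

## 2. Survey of Existing Methods

Throughout, $r$ is a real $k\times k$ matrix with $r_{ij}+r_{ji}=1$, so $r_{ii}=1/2$. We identify it with the vector $(r_{ij})_{i<j}$. The true $p$ has positive entries, and $\mu(p)$ is the matrix $(p_i/(p_i+p_j))$. Following Šuch et al. (2019), a method is *regular* if it returns $p$ whenever $r=\mu(p)$.

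Vector norms are Euclidean. For skew-symmetric $H$, put $\|H\|^2=\sum_{i<j}H_{ij}^2$. For unit vectors $x,y$, Lagrange's identity gives
$$\sum_{i<j}(y_ix_j-y_jx_i)^2=\sin^2\angle(x,y),\qquad |y^THx|\le\|H\|\sin\angle(x,y).\tag{1}$$
In particular, $\|H\|_{\rm op}\le\|H\|$. The letter $C$ denotes positive universal constants.

### 2.1 Five Coupling Methods

Voting, $\delta_V$, selects the class with the most pairwise wins. Each of the other rules selects the largest entry of a probability estimate.

The rule $\delta_{PKPD}$ of Price et al. (1995) takes $p_i$ proportional to $(\sum_{j\ne i}1/r_{ij}-k+2)^{-1}$. The rule $\delta_{HT}$ solves
$$\sum_{j\ne i}n_{ij}\,(r_{ij}-\mu_{ij}(p))=0,\qquad i=1,\dots,k,\tag{2}$$
with $n_{ij}=1$. The first approach of Wu et al., $\delta_1$, is (2) with $n_{ij}=p_i+p_j$.

Their second approach, $\delta_2$, minimizes $\sum_{i<j}(r_{ji}p_i-r_{ij}p_j)^2$ subject to $\sum_ip_i=1$. They show that the minimizer is nonnegative. If $\lambda$ is the minimum value, the minimizer satisfies
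$$\sum_{j\ne i}r_{ji}(r_{ji}p_i-r_{ij}p_j)=\lambda,\qquad i=1,\dots,k.\tag{3}$$

### 2.2 Existing Guarantees

The closest guarantees come from ranking, where the $r_{ij}$ are binomial proportions. There $\delta_{HT}$ is maximum likelihood and $\delta_1$ is Rank Centrality (Negahban et al., 2017). Chen et al. (2019, 2022) obtain sharp rates when $\kappa=p_{\max}/p_{\min}$ is bounded. Yang and Ma (2026) treat general comparison graphs, with an error bound proportional to $\kappa$ and a sampling requirement proportional to $\kappa^2$.

Our question concerns unbounded $\kappa$. In the third experiment of Wu et al., $\kappa$ is already of order $k$. Moreover, their noise, unlike binomial noise, does not shrink as $\mu_{ij}$ approaches 0 or 1. We know of no earlier coupling guarantee of optimal order that is uniform over all $p$ and $k$ for such noise.

## 3. Coupling with Product Weights

With $n_{ij}=p_ip_j$, equation (2) becomes
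$$\sum_jp_j\,r_{ij}=\sum_jp_j\,\mu_{ij}(p),\qquad i=1,\dots,k.\tag{4}$$
Thus each class has the same observed and fitted chance of beating an opponent drawn from $p$.

Equation (4) has appeared in another setting. It is the stationarity condition of online direct preference optimization with a uniform reference policy and unit regularization (Calandriello et al., 2024). It also says that $p$ is a maximal lottery (Fishburn, 1984) for the residual game $r-\mu(p)$. We claim no novelty for the equation or its unique solvability. Our contribution is the stability analysis that begins in Section 4.

To allow all real $r$, define
$$F_i(q)=\sum_{j=1}^k\frac{q_iq_j}{q_i+q_j},\qquad 
D(q,q')=\sum_{i<j}\frac{(q_iq'_j-q_jq'_i)^2}{(q_i+q_j)(q'_i+q'_j)}$$
for nonnegative vectors, with $0/0=0$. Both functions are continuous. We seek
$$q\ge0,\quad q\neq0,\quad G(q):=F(q)-rq\ge0.\tag{5}$$
Both $q^TF(q)$ and $q^Trq$ equal $(\sum_iq_i)^2/2$, so $q^TG(q)=0$. Hence a solution has $G_i(q)=0$ whenever $q_i>0$. If all $r_{ij}>0$, then $q_i=0$ would give $G_i(q)<0$, so (5) reduces to (4).

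**Lemma 1** *For every $r$, problem (5) has exactly one solution $q(r)$ with $\|q(r)\|=1$. The map $q(\cdot)$ is Lipschitz, and $q(\mu(p))=p/\|p\|$. For $q=q(r)$ and $q'=q(r')$,*
$$D(q,q')\le q'^T(r'-r)\,q.\tag{6}$$

**Proof.** Let $\Pi$ be projection onto the probability simplex. By Brouwer's theorem, $q\mapsto\Pi(q-G(q))$ has a fixed point. There $(y-q)^TG(q)\ge0$ for all $y$ in the simplex, which gives (5). Solutions may be rescaled.

Put $s=(\sum_i q_i)(\sum_i q_i')$. For positive vectors, $F(q)=\mu(q)q$, and therefore
$$q'^TF(q)+q^TF(q')=s+q'^T(\mu(q)-\mu(q'))q=s-D(q,q').\tag{7}$$
The outer equality extends to nonnegative vectors by continuity. Also $q'^Trq+q^Tr'q'=s-q'^T(r'-r)q$. Adding $q'^T(F(q)-rq)\ge0$ and $q^T(F(q')-r'q')\ge0$ now proves (6) for any two solutions.

For unit vectors, $D(q,q')\ge\frac12\sin^2\angle(q,q')$. By (1) and (6), $\sin\angle(q,q')\le2\|r-r'\|$. This gives uniqueness and Lipschitz continuity. Finally, $p$ solves (5) when $r=\mu(p)$. □

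The probability estimate is $\hat p=q/\sum_iq_i$, and the decision rule is $\delta_3=\arg\max_iq_i$.

### 3.1 Solving (5)

By (7), $(q-q')^T(G(q)-G(q'))=D(q,q')\ge0$, so $G$ is monotone. The Jacobian of $F$ is nonnegative, with row sums at most $k$ and column sums at most $2k$. Thus, for $r_{ij}\in[0,1]$, the map $G$ is $(1+\sqrt2)k$-Lipschitz.

**Algorithm 1**

1. Start with any probability vector $q$.
2. Repeat $\ \bar q\leftarrow\Pi\big(q-G(q)/(3k)\big),\quad q\leftarrow\Pi\big(q-G(\bar q)/(3k)\big)$.

This is the extragradient method. For a solvable variational inequality with a monotone $L$-Lipschitz operator, it converges to a solution with any fixed positive step below $1/L$ (Korpelevich, 1976). Hence Algorithm 1 converges to $\hat p$. Each iteration costs $O(k^2)$.

## 4. Worst-case Sensitivity

We measure the sensitivity of an estimate after scaling it to unit Euclidean length. This preserves all probability ratios and all decisions.

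With the scaling $\sum_ip_i=1$, no regular method has sensitivity bounded in $k$. To see this, take $p\propto(1,1/k,\dots,1/k)$ and $p'\propto(1,2/k,\dots,2/k)$. Then $\|\mu(p)-\mu(p')\|\le k^{-1/2}$, while $p_1-p_1'\to1/6$.

Write $s_1\ge s_2\ge\cdots$ for singular values. By Lemma 1 and Rademacher's theorem, $q(\cdot)$ is differentiable almost everywhere.

**Theorem 2**

*(i) Wherever $q(\cdot)$ is differentiable, its Jacobian $T$ satisfies*
$$s_l(T)\le\frac4{l+1}\ \text{ for all } l,\qquad 
\sum_ls_l(T)\le2(1+\log k),\qquad \sum_ls_l(T)^2\le\frac{2\pi^2}3 .$$

*(ii) Consider any regular method, scaled to unit length, that has a Jacobian $T_p$ at every $\mu(p)$. Then $\sup_ps_l(T_p)\ge4/(l+1)$ for each $l=1,\dots,k-1$.*

The proof is in Appendix A. The case $l=1$ gives
$$\|q(r)-q(r')\|\le2\|r-r'\|,$$
and the constant 2 is already necessary for two classes. The last bound in (i) says that the squared influences of all $k(k-1)/2$ classifiers sum to less than $6.6$, however inconsistent their outputs are.

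## 5. Accuracy under Noise

We say that a square-integrable random variable $X$ has *level $\sigma$* if
$$\operatorname{Cov}(X,f(X))\le\sigma^2\,\mathbb E|f'(X)|\tag{8}$$
for every continuously differentiable $f$ with bounded derivative. This is the usual condition of a bounded Stein kernel (see Saumard, 2019). It holds for every $\sigma$-Lipschitz function of a standard normal variable (Appendix B). Examples include constants, normal variables of variance at most $\sigma^2$, their truncations to an interval, and uniform variables on an interval of length $2\sigma$.

We assume that the $r_{ij}$, $i<j$, are independent and have level $\sigma\le1$. Their distributions may differ. We also allow a bias, with
$$\|\mathbb Er-\mu(p)\|_{\rm op}\le\beta .$$
Define the effective number of competing classes, and the relative regret of a rule $\delta$, by
$$m(p)=\sum_j\Big(\frac{p_j}{p_{\max}}\Big)^2,\qquad \Delta(\delta)=1-\frac{p_\delta}{p_{\max}} .$$
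In the first two experiments of Wu et al., $m(p)$ is of order $k$. In the third, it is of order 1.

**Theorem 3** *Under these assumptions, for every $k\ge2$ and every $p$,*
$$\mathbb E\|q-\mathbb Eq\|^2\le\frac{2\pi^2}{3}\sigma^2,\tag{9}$$
$$\mathbb E\,\Delta(\delta_3)\le C\,\frac{\sigma\sqrt{\log k}+\beta}{\sqrt{m(p)}}.\tag{10}$$
*If $\beta=0$, then also*
$$\mathbb E\sin^2\angle(\hat p,p)\le C\,\frac{\sigma^2\log k}{m(p)}.\tag{11}$$

The proof is in Appendix C. Since $\|\hat p-p\|_1\le2\sqrt k\,\|p\|\sin\angle(\hat p,p)$, the bound (11) also gives
$$\mathbb E\|\hat p-p\|_1\le C\sigma p_{\max}\sqrt{k\log k}.$$

The next theorem shows that $m(p)$ is the correct measure of difficulty near every point of a decision boundary.

**Theorem 4** *Suppose $p_1=p_2=p_{\max}$, and put $d=\frac12\min\{1,\max(\sigma,\beta)/\sqrt{m(p)}\}$. Form two distributions by multiplying either $p_1$ or $p_2$ by $1-d$ and renormalizing. Every rule has $\mathbb E\Delta\ge d/5$ under one of them, for normal noise of variance $\sigma^2$ and some bias of norm at most $\beta$.*

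**Proof.** Put $x_j=p_j/p_{\max}$. The two matrices $\mu$ differ by at most $d$ on the pair $(1,2)$, and by at most $2dx_j$ on $(1,j)$ and $(2,j)$ for $j\ge3$. They agree elsewhere. Their distance is therefore at most $d\sqrt{8m(p)}\le\sqrt2\max(\sigma,\beta)$.

If $\sigma\ge\beta$, use no bias. The two normal laws are then within $1/\sqrt\pi$ in total variation. If $\beta>\sigma$, move both means to their midpoint, so that the laws coincide. In either case, the rule misses the best class with probability at least $(1-1/\sqrt\pi)/2>1/5$ under one of the laws. A miss costs at least $d$. □

## 6. Relations Between Different Methods

### 6.1 Small Noise

Let $p\propto x=(1,1,x_3,\dots,x_k)$ with $0<x_j\le1$. Let $r_{ij}=\mu_{ij}+\sigma z_{ij}$, where the $z_{ij}$, $i<j$, are independent standard normal variables. For each method other than voting, the estimate of $\log(p_1/p_2)$, divided by $\sigma$, converges to some $N(0,V)$ as $\sigma\to0$. Let $\sigma^2V^*$ be the Cramér–Rao bound for $\log(p_1/p_2)$.

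**Theorem 5** *The estimates underlying $\delta_2$ and $\delta_3$ have the same Jacobian at every $\mu(p)$. For both, $V\le\frac{25}{16}V^*$ for all $k$ and $x$, and this constant is sharp. As $x_3,\dots,x_k\to0$, the variances have the following limits.*

| $\delta_{HT}$ | $\delta_1$ | $\delta_{PKPD}$ | $\delta_2,\ \delta_3$ | $V^*$ |
|---|---|---|---|---|
| $8k$ | $2k+12$ | $k/2+15$ | $16$ | $16$ |

The proof is in Appendix D. Among the existing methods in the table, only the one used in LIBSVM is unaffected, to first order, by adding improbable classes.

### 6.2 Uniform Stability

For a rule $\delta$, define
$$R_k(\delta)=\sup\ \frac{\mathbb E\,\Delta(\delta)}{\sigma/\sqrt{m(p)}} .$$
The supremum is over all $p$, all $\sigma\in(0,1]$, and all independent unbiased $r_{ij}$ of level $\sigma$. The existing methods may be extended in any way to inputs outside $(0,1)$.

**Theorem 6** *For all sufficiently large $k$:*

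*(i) $R_k(\delta_3)\le C\sqrt{\log k}$, and every rule has $R_k(\delta)\ge\sqrt{\log k}/C$.*

*(ii) Each of $\delta_V,\delta_{HT},\delta_{PKPD},\delta_1,\delta_2$ has $R_k(\delta)\ge\sqrt k/C$.*

*(iii) After scaling to unit length, the estimates underlying $\delta_{HT},\delta_{PKPD},\delta_1$ have Lipschitz constant at least $\sqrt k/C$. The estimate underlying $\delta_2$ has Lipschitz constant at least $k^{1/4}/C$.*

The proof is in Appendix E. The failure of $\delta_2$ is a second-order effect. Equation (3) is quadratic in $r$, so it treats the variance of a class's classifiers as evidence against that class. Equation (4) has the same linearization but is linear in $r$.

## 7. Discussion

Theorem 2 needs no model for the errors. Theorem 3 assumes independence, as the synthetic experiments of Wu et al. do. Classifiers trained on shared data need not satisfy this assumption.

Those experiments also truncate $r_{ij}$ to the unit interval. The bound (9) covers truncation directly. In (10), truncation counts as bias, and in their third experiment this bias has norm of order $\sigma\sqrt k$. Thus (10) gives no guarantee for that truncated experiment when $k$ is much larger than $\sigma^{-2}$. Theorem 4 shows that the dependence on a general bias is optimal, although a method that knows the form of the bias may do better.

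We have not optimized $C$, and we report no experiments on real data.

## Appendix A. Proof of Theorem 2

Put $\ell=1+\log k$. For a positive vector $q\in\mathbb R^n$ with $n\le k$, define a symmetric matrix $B$ by
$$v^TBv=\sum_{i<j}\frac{(q_iv_j-q_jv_i)^2}{q_i^2+q_j^2}.$$
Then $Bq=0$. Denote its eigenvalues by $0=\gamma_0\le\gamma_1\le\dots\le\gamma_{n-1}$.

**Lemma 7** *For each $l\ge1$, $\gamma_1+\dots+\gamma_l\ge1+\dots+l$. Consequently,*
$$\gamma_l\ge\frac{l+1}2,\qquad\sum_{l\ge1}\gamma_l^{-1}\le\ell,\qquad\sum_{l\ge1}\gamma_l^{-2}\le\frac{\pi^2}6.$$

**Proof.** Put $\rho_{ij}=q_j^2/(q_i^2+q_j^2)$, so that $\rho_{ij}+\rho_{ji}=1$. The matrix $L=\operatorname{diag}(q)^{-1}B\operatorname{diag}(q)$ has off-diagonal entries $-\rho_{ij}$ and zero row sums. Up to sign and scale, it generates the Markov chain of the first approach of Wu et al., for class probabilities proportional to $q_i^2$.

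We use additive compound matrices, as Fiedler (1974) and Lew (2023) do for other eigenvalue sums. The $(l+1)$th additive compound of $L$ is indexed by sets $I$ of size $l+1$. Its eigenvalues are the sums of $l+1$ eigenvalues of $L$ with distinct indices. Row $I$ has diagonal entry $\sum_{i\in I}L_{ii}$, one entry $\pm L_{ij}$ for each $i\in I$ and $j\notin I$, and zeros elsewhere.

In row $I$, the diagonal entry exceeds the sum of the absolute off-diagonal entries by
$$\sum_{i,j\in I,\ i\ne j}\rho_{ij}=\binom{l+1}2 .$$
Gershgorin's theorem proves the first claim. It follows that $l\gamma_l\ge l(l+1)/2$.

For convex decreasing $f$,
$$\sum_l\big(f(\gamma_l)-f(l)\big)\le\sum_lf'(\gamma_l)(\gamma_l-l)\le0 .$$
The last step is summation by parts: $-f'(\gamma_l)$ is nonnegative and nonincreasing, and the partial sums of $\gamma_l-l$ are nonnegative. Take $f(t)=1/t$ and $f(t)=1/t^2$. □

**Lemma 8** *Wherever $q(\cdot)$ is differentiable, there is a $k\times k$ matrix $J$ such that $T(H)=JHq$ for all skew-symmetric $H$. The singular values of $J$ satisfy the three bounds in Theorem 2(i).*

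**Proof.** Let $S$ be the support of $q=q(r)$, and form $B$ from $(q_i)_{i\in S}$. Put $v=T(H)$. Since $q(\cdot)$ has unit length, $v\perp q$. Since a zero coordinate of $q(\cdot)$ is at a minimum, $v$ vanishes outside $S$.

Apply (6) with $r'=r+tH$, keeping only the pairs inside $S$ on the left. Divide by $t^2$ and let $t\to0$. Using $q^THq=0$ and $(q_i+q_j)^2\le2(q_i^2+q_j^2)$, we obtain
$$\tfrac12v^TBv\le\sum_{i<j;\ i,j\in S}\frac{(q_iv_j-q_jv_i)^2}{(q_i+q_j)^2}\le v^THq.\tag{12}$$
By Lemma 7, $Hq=0$ forces $v=0$. Also, every $x\perp q$ equals $Hq$ for $H=xq^T-qx^T$. Thus $T(H)=JHq$ for a unique $J$ with $Jq=0$. By (12),
$$v^TBv\le2\|v\|\,\|x\|\quad\text{whenever }v=Jx .$$

Suppose $s_l(J)>0$. The images of the first $l$ right singular vectors span an $l$-dimensional subspace of $\mathbb R^S\cap q^\perp$. On this subspace, $v^TBv\le2\|v\|^2/s_l(J)$. The Courant–Fischer theorem gives $s_l(J)\le2/\gamma_l$, and Lemma 7 completes the proof. □

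Since $\|Hq\|\le\|H\|$, we have $s_l(T)\le s_l(J)$. This proves part (i).

For part (ii), let $u$ be the unit vector proportional to $(1,\dots,1,\tau,\dots,\tau)$, with $l+1$ ones. Let $v$ be supported on those $l+1$ coordinates and have sum zero. The derivative of $\mu(u+tv)$ at $t=0$ is
$$H_{ij}=\frac{u_jv_i-u_iv_j}{(u_i+u_j)^2}.$$
The Jacobian of a regular method maps $H$ to $v$. As $\tau\to0$, uniformly over unit $v$ of this form,
$$\|H\|^2\to\frac{l+1}{16}\sum_{i<j\le l+1}(v_i-v_j)^2=\frac{(l+1)^2}{16}\|v\|^2 .$$
These $H$ form an $l$-dimensional space, so $\liminf_{\tau\to0}s_l\ge4/(l+1)$. □

## Appendix B. Properties of the Noise

We first recall three standard facts about (8). Below, $\tilde z$ and $\tilde X$ are independent copies of $z$ and $X$.

*Lipschitz images.* Let $z$ be standard normal, let $\phi$ be $\sigma$-Lipschitz, and put $g=f\circ\phi$. Choose $h$ with $h'=|g'|$. Then
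$$\operatorname{Cov}(\phi(z),g(z))=\tfrac12\mathbb E[(\phi(z)-\phi(\tilde z))(g(z)-g(\tilde z))]\le\sigma\operatorname{Cov}(z,h(z)).$$
By Gaussian integration by parts, the right side is $\sigma\mathbb E|g'(z)|\le\sigma^2\mathbb E|f'(\phi(z))|$. Thus $\phi(z)$ has level $\sigma$.

*Variances.* If $h'=(f')^2$, Cauchy–Schwarz gives $(f(X)-f(\tilde X))^2\le(X-\tilde X)(h(X)-h(\tilde X))$. Hence $\operatorname{Var}f(X)\le\sigma^2\mathbb Ef'(X)^2$. By the Efron–Stein inequality, for smooth Lipschitz $f$,
$$\operatorname{Var}f(r)\le\sigma^2\,\mathbb E\|\nabla f(r)\|^2.\tag{13}$$

*Tails.* Let $X$ be centered. Applying (8) with truncated derivatives and taking limits gives $\mathbb EX^{2n}\le(2n-1)\sigma^2\mathbb EX^{2n-2}$. So all exponential moments are finite. The same limiting argument gives $\mathbb EXe^{tX}\le\sigma^2t\,\mathbb Ee^{tX}$ for $t\ge0$, and likewise for $-X$. Hence $\mathbb Ee^{tX}\le e^{\sigma^2t^2/2}$ for all $t$. For independent centered $X_j$ of level $\sigma$, a unit vector $y$, and $t>0$,
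$$\mathbb P\Big(\sum_jy_jX_j\ge t\Big)\le e^{-t^2/(2\sigma^2)}.\tag{14}$$

## Appendix C. Proof of Theorem 3

Convolving $q(\cdot)$ with a smooth kernel of small support preserves the bound $\|T\|_F^2\le2\pi^2/3$. Apply (13) to each coordinate and let the support shrink. This proves (9).

Write $r=\mu(p)+b+\varepsilon$, where $\varepsilon=r-\mathbb Er$, and put $\eta=\varepsilon q$. The difficulty is that $q$ depends on $\varepsilon$. The next two lemmas control this dependence. The first says that a class gains no more from its own noise than it would if $q$ were fixed.

**Lemma 9** *For every $i$ and $t>0$, $\ \mathbb P(q_i>0,\ \eta_i>t)\le e^{-t^2/(2\sigma^2)}$.*

**Proof.** Condition on all pairs not containing $i$, and regard $q$ as a function of $x=(\varepsilon_{ij})_{j\ne i}$. Where $q_i>0$, put $y(x)=(q_j/q_i)_{j\ne i}$. For two such points, (6) gives
$$0\le\sum_{j\ne i}(x'_j-x_j)(q'_iq_j-q'_jq_i)=-q_iq'_i\,(x-x')^T(y(x)-y(x')).\tag{15}$$
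Let $A$ be the set of $x$ for which $q_i>0$ and $\eta_i>t$. As $\|q\|=1$, every $x\in A$ satisfies $x^Ty(x)>t\|y(x)\|$.

Suppose that a convex combination $\bar x=\sum_n\alpha_nx^n$ of points of $A$ has $\|\bar x\|\le t$. Then $(x^n-\bar x)^Ty(x^n)>0$ for every $n$. However, (15) gives
$$\sum_n\alpha_n(x^n-\bar x)^Ty(x^n)=\tfrac12\sum_{n,h}\alpha_n\alpha_h(x^n-x^h)^T(y(x^n)-y(x^h))\le0,$$
a contradiction. Thus the convex hull of $A$ misses the closed ball of radius $t$. By separation, $A$ lies in a half-space $\{x:u^Tx\ge t\}$ with $\|u\|=1$. Apply (14). □

The second lemma bounds a covariance by a trace of derivatives, in the manner of Stein (1981) and Meyer and Woodroofe (2000).

**Lemma 10** *Let $y\ge0$ be a fixed unit vector, and let $\chi(r)\in[0,1]$ be 4-Lipschitz. Then*
$$|\mathbb E[\chi\,y^T\eta]|\le\sigma^2\big(2\ell\,\mathbb E[\chi\,y^Tq]+7\big).$$

**Proof.** We have $\chi y^T\eta=\sum_{i<j}\varepsilon_{ij}g_{ij}$, where $g_{ij}=\chi\,(y_iq_j-y_jq_i)$. By Lemma 8, $\partial q/\partial r_{ij}=J(q_je_i-q_ie_j)$ almost everywhere, where $e_i$ is the $i$th coordinate vector. Using (1) for the terms containing $\nabla\chi$, we get
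$$\sum_{i<j}\Big|\frac{\partial g_{ij}}{\partial r_{ij}}\Big|\le\|\nabla\chi\|+\chi\Big(y^Tq\sum_i|J_{ii}|+\sum_{i\ne j}y_iq_j|J_{ji}|\Big)\le2\ell\chi\,y^Tq+7 .$$
Here $\sum_i|J_{ii}|\le\sum_ls_l(J)\le2\ell$, and the last sum is at most $\|J\|_F<3$.

Smooth the $g_{ij}$ by convolution, and apply (8) to $\pm g_{ij}$ conditionally on the other pairs. Both $g_{ij}$ and the displayed upper bound are Lipschitz in $r$, so their smoothed versions converge uniformly. Passing to the limit proves the lemma. □

We now prove (10) and (11). Let class 1 be most probable, and write
$$u=p/\|p\|,\quad a=u_1=m(p)^{-1/2},\quad w=\delta_3,\quad M=q_w,\quad c=u^Tq,$$
$$\theta=a(\sigma\sqrt\ell+\beta),\qquad \omega=a^2(\sigma^2\ell+\beta).$$
Both losses are at most 1, so we may assume that $\theta$ is below a small universal constant $\theta_0\le1/64$. Then $\omega\le\theta$. It suffices to show that $\mathbb E(1-c^2)\le C\omega$ and $\mathbb E\Delta\le C\theta$.

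*Step 1: deterministic inequalities.* By (1) and (6),
$$1-c^2\le4aM\,D(u,q),\qquad D(u,q)\le-u^T\eta+\beta.\tag{16}$$

Since $q_w\ge q_1$, (5) gives $(rq)_w=F_w(q)\ge F_1(q)\ge(rq)_1$. Also,
$$(\mu q)_1-(\mu q)_w=\sum_j\frac{q_ju_j(a-u_w)}{(a+u_j)(u_w+u_j)}\ge\frac{c\Delta}{4a}.$$
Together these yield
$$c\Delta\le4a(\eta_w-\eta_1+2\beta).\tag{17}$$

Finally, subtracting both sides of $(rq)_w=F_w(q)$ from $\sum_jq_j$ gives
$$\frac1M\ge\sum_j\frac{q_j^2}{M+q_j}=\sum_jq_jr_{jw}\ge\frac c{2a}-\eta_w-\beta.\tag{18}$$

*Step 2: the region $c\ge1/4$.* By Lemma 9, $\mathbb P(\eta_w>t)\le\min\{1,ke^{-t^2/(2\sigma^2)}\}$. Integrating gives $\mathbb E(\eta_w^+)^2\le2\sigma^2\ell$.

Let $\mathcal B=\{\eta_w>1/(32a)\}$. Since $\log k\le1/(4096a^2\sigma^2)$,
$$\mathbb P(\mathcal B)\le\exp\big(-1/(4096a^2\sigma^2)\big)\le Ca^2\sigma^2.$$
Outside $\mathcal B$, (18) shows that $c\ge1/4$ implies $M\le16a$. Lemma 10 with $\chi=1$ and $y=u$ gives $\mathbb ED(u,q)\le9\sigma^2\ell+\beta$. Hence, by (16),
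$$\mathbb E\big[(1-c^2)\,1_{\{c\ge1/4\}}\big]\le64a^2\,\mathbb ED(u,q)+\mathbb P(\mathcal B)\le C\omega.\tag{19}$$
In particular, $\mathbb P(1/4\le c\le3/4)\le C\omega$.

*Step 3: the region $c<1/4$.* Let $\chi=\min\{1,\max\{0,2c-1/2\}\}$. By Theorem 2, $\chi$ is 4-Lipschitz in $r$. It is locally equal to 0 or 1 outside the closed set $\{1/4\le c\le3/4\}$. Applying (13) after smoothing gives
$$\mathbb E\chi\,(1-\mathbb E\chi)=\mathbb E[\chi(1-\chi)]+\operatorname{Var}\chi\le(1+16\sigma^2)\,\mathbb P(1/4\le c\le3/4)\le C\omega.$$
Choose $\theta_0$ so that the right side is below $1/4$.

The same inequality holds for the inputs $\mu+s(r-\mu)$, $0\le s\le1$, because they satisfy the assumptions with the same $\sigma$ and $\beta$. Along this path, $\mathbb E\chi$ is continuous, starts at 1, and never equals $1/2$. Thus $\mathbb E\chi>1/2$ at $s=1$, and
$$\mathbb P(c<1/4)\le1-\mathbb E\chi\le C\omega.\tag{20}$$
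Together, (19) and (20) give $\mathbb E(1-c^2)\le C\omega$, which proves (11).

*Step 4: the decision.* We have $\chi\le4c\chi$. By Step 2, $\mathbb E[\chi q_1]\le16a+\mathbb P(\mathcal B)\le Ca$. Multiply (17) by $\chi$ and apply Lemma 10 with $y=e_1$:
$$\mathbb E[\chi\Delta]\le16a\big(\sigma\sqrt{2\ell}+2\beta+\sigma^2(Ca\ell+7)\big)\le C\theta.$$
By (20), $\mathbb E\Delta\le\mathbb E[\chi\Delta]+1-\mathbb E\chi\le C\theta$. This proves (10). □

## Appendix D. Proof of Theorem 5

Put $r=\mu(p)+tH$, and let $f_i$ be the derivative at $t=0$ of the logarithm of the $i$th estimate. Linearizing (2) gives
$$\sum_jn_{ij}\mu_{ij}\mu_{ji}(f_i-f_j)=\sum_jn_{ij}H_{ij}.\tag{21}$$
This is the Laplacian system of a connected graph, so it determines $f$ up to an additive constant. The equations (2) sum to zero. The implicit function theorem therefore shows that their normalized solution is smooth near $\mu(p)$.

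The estimate $\tilde p$ underlying $\delta_2$ is also smooth there, because its linear system is nonsingular (Wu et al., 2004, Theorem 3). Equation (3) reads
$$\sum_{j\ne i}r_{ji}(\tilde p_i+\tilde p_j)\,(\mu_{ij}(\tilde p)-r_{ij})=\lambda .$$
Here $\lambda=O(t^2)$ and $r_{ji}(\tilde p_i+\tilde p_j)=p_j+O(t)$. Its linearization is thus (21) with $n_{ij}=p_ip_j$. This proves the first claim.

At a tie, subtracting the second equation of (21) from the first gives
$$V=\frac{4n_{12}^2+2\sum_{j\ge3}n_{1j}^2}{\big(n_{12}/2+\sum_{j\ge3}n_{1j}x_j/(1+x_j)^2\big)^2}.\tag{22}$$
This yields the table entries for $\delta_{HT},\delta_1,\delta_2,\delta_3$. For $\delta_{PKPD}$, direct differentiation gives
$$f_1-f_2\to4H_{12}+\tfrac12\sum_{j\ge3}(H_{1j}-H_{2j}),$$
so $V\to k/2+15$.

To compute $V^*$, write $\log x_1=\alpha+t/2$ and $\log x_2=\alpha-t/2$. At $t=0$, the score for $t$ changes sign when classes 1 and 2 are exchanged, while the other scores do not. It is therefore orthogonal to them. Put $y_j=(1+x_j)^{-2}\in[1/4,1]$. The information for $t$ is
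$$\sigma^{-2}\Big(\frac1{16}+\frac12\sum_{j\ge3}x_j^2y_j^2\Big).$$
With sums over all $j$, this and (22) give
$$V^*=\frac2{\sum_jx_j^2y_j^2},\qquad V=\frac{2\sum_jx_j^2}{(\sum_jx_j^2y_j)^2}.$$

Let $\langle\cdot\rangle$ denote the average with weights $x_j^2$, so that $V/V^*=\langle y^2\rangle/\langle y\rangle^2$. As in the Kantorovich inequality, $(1-y)(y-1/4)\ge0$ implies
$$\langle y^2\rangle\le\tfrac54\langle y\rangle-\tfrac14\le\tfrac{25}{16}\langle y\rangle^2 .$$
The ratio tends to $25/16$ when $x_j^2=1/(2(k-2))$ for $j\ge3$ and $k\to\infty$. □

## Appendix E. Proof of Theorem 6

(i) The upper bound is (10). For the lower bound, fix any $\sigma\in(0,1]$ and put $d=\sigma\sqrt{\log k/k}<0.61$. Consider the $k$ distributions in which one class has weight 1 and the others have weight $1-d$. Add normal noise of variance $\sigma^2$.

Each resulting law has Kullback–Leibler divergence at most $kd^2/(8\sigma^2)=(\log k)/8$ from the law for uniform $p$. For $k\ge4$, Fano's inequality gives an error probability of at least $3/8$ under one of them. Since $m(p)\ge k(1-d)^2$, we get $R_k(\delta)\ge0.14\sqrt{\log k}$.

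(ii) *The rules $\delta_{HT},\delta_1,\delta_{PKPD}$.* By Theorem 5, we can fix $\tau>0$ so that $V\ge k/2$ at $x=(1,1,\tau,\dots,\tau)$. Take $p\propto(1,1-\sigma\sqrt k,\tau,\dots,\tau)$ with normal noise, and let $\sigma\to0$.

By smoothness and regularity, the estimate of $\log(p_1/p_2)$, divided by $\sigma$, converges to $N(\sqrt k,V)$. Class 1 is therefore missed with limiting probability at least $\Phi(-\sqrt2)$, where $\Phi$ is the standard normal distribution function. Hence $R_k\ge\Phi(-\sqrt2)\sqrt k$.

*Voting.* Take $p\propto(1,1-\sigma,1/2,\dots,1/2)$ with normal noise, and let $\sigma\to0$. With probability tending to one, classes 1 and 2 beat all others, so $r_{12}$ decides the winner. The error probability tends to $\Phi(-1/4)$. Since $m(p)\ge k/4$, we get $R_k\ge\Phi(-1/4)\sqrt k/2$.

*The rule $\delta_2$.* Take $p\propto(25,23,\dots,23)$ and $\sigma=1/4$. For $j\ge2$, let the $t_j=r_{1j}$ be independent and uniform on $[13/48,37/48]$. Set all remaining comparisons to $1/2$. This input is unbiased and has level $\sigma$.

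Suppose that $\delta_2=1$. Rescale the estimate, together with $\lambda$, so that $\tilde p_1=1$ and $0\le\tilde p_j\le1$. When we average (3) over $i\ge2$, the terms not involving class 1 cancel, and we get $\lambda\le1$. Equation (3) for $i=1$ then gives
$$\sum_{j\ge2}(1-t_j)(1-2t_j)\le1 .$$
The summands have mean $50/48^2>0$. By the law of large numbers, $\mathbb P(\delta_2=1)\to0$ as $k\to\infty$. Thus $\mathbb E\Delta\to2/25$, while $m(p)\ge(23/25)^2k$.

(iii) For the first three methods, use $x=(1,1,\tau,\dots,\tau)$ with small $\tau$. The first two coordinates of the unit estimate are at least $1/2$. Their difference therefore has a gradient of norm at least $\sqrt V/2$, and $V\ge k/2$.

For $\delta_2$, first allow $r_{ij}\in[0,1]$. The objective is positive on every nonzero vector with sum zero, since such a vector has two entries of opposite sign. Its minimizer is thus unique and continuous on the closed cube, so an example on the boundary suffices.

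Let $r_{21}=\zeta$, let $r_{1j}=r_{j2}=1$ for $j\ge3$, and let classes $3,\dots,k$ tie with one another. At $\zeta=0$, the estimate is $e_1$. For $0<\zeta<1$, solving (3) with the scale $\lambda=1$ gives
$$\tilde p_j=1\quad(j\ge3),\qquad \tilde p_1=\frac{k-1-\zeta}{\zeta^2(k-2)}\le\frac2{\zeta^2}.$$
At $\zeta=2(k-2)^{-1/4}$, we have $\tilde p_1/\|\tilde p\|\le1/2$. The unit estimate has then moved by at least 1, while $r$ has moved by $\zeta$. □

## References

D. Calandriello, D. Guo, R. Munos, M. Rowland, et al. Human alignment of large language models through online preference optimisation. In *International Conference on Machine Learning*, 2024. arXiv:2403.08635.

P. Chen, C. Gao, and A. Y. Zhang. Partial recovery for top-$k$ ranking: optimality of MLE and suboptimality of the spectral method. *The Annals of Statistics*, 50:1618–1652, 2022.

Y. Chen, J. Fan, C. Ma, and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *The Annals of Statistics*, 47:2204–2235, 2019.

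M. Fiedler. Additive compound matrices and an inequality for eigenvalues of symmetric stochastic matrices. *Czechoslovak Mathematical Journal*, 24:392–402, 1974.

P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51:683–692, 1984.

T. Hastie and R. Tibshirani. Classification by pairwise coupling. *The Annals of Statistics*, 26:451–471, 1998.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

A. Lew. Laplacian eigenvalues of independence complexes via additive compound matrices. arXiv:2307.14496, 2023.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *The Annals of Statistics*, 28:1083–1104, 2000.

S. Negahban, S. Oh, and D. Shah. Rank Centrality: ranking from pairwise comparisons. *Operations Research*, 65:266–287, 2017.

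D. Price, S. Knerr, L. Personnaz, and G. Dreyfus. Pairwise neural network classifiers with probabilistic outputs. In *Advances in Neural Information Processing Systems 7*, pages 1109–1116, 1995.

A. Saumard. Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli*, 25:3978–4006, 2019.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9:1135–1151, 1981.

O. Šuch, P. Tarábek, K. Bachratá, and A. Tinajová. Pairwise coupling of convolutional neural networks for better explicability of classification systems. arXiv:1911.03645, 2019.

T.-F. Wu, C.-J. Lin, and R. C. Weng. Probability estimates for multi-class classification by pairwise coupling. *Journal of Machine Learning Research*, 5:975–1005, 2004.

Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
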